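\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{Asymptotically Optimal Greedy Strategies for Utilization of Cache Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cache with $N$ locations receives $N$ pages drawn at random from a much larger main memory. Each page may reside in at most $p$ locations, and a stored page is never moved to another location. We study the largest fraction $\alpha$ of the cache that can be filled in the limit $N\to\infty$. A greedy strategy puts each page in the first empty location on its list, and the distribution of the lists is arbitrary. We prove that the optimum over greedy strategies satisfies $1-\alpha=(1+o(1))\sqrt{2p/e}\,e^{-\sqrt{2p}}$ as $p\to\infty$, and that a skewed-associative cache with unequal banks achieves this. An arbitrary online placement rule can reduce $1-\alpha$ by a factor of at most $\sqrt e+o(1)$. For $p=2$ we prove that the value $\alpha=0.77586\ldots$, found by Majumdar and Radhakrishnan for two unequal banks, is optimal among all greedy strategies.
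\end{abstract}

\maketitle

A computer keeps recently used {\em pages} of its main memory in a small and fast store, the {\em cache}. To make searching quick, the address of a page restricts it to a few locations of the cache. This restriction wastes space, since all the locations open to a page may be taken while others are still empty. In this Letter we ask how much waste is unavoidable when each page is allowed $p$ locations.

We use the model of Majumdar and Radhakrishnan~\cite{MR}, and call the locations {\em bins} and the pages {\em balls}. There are $N$ bins, each with room for one ball, and $N$ balls arrive one after another. Each ball carries a nonempty ordered {\em list} of at most $p$ bins. The lists are independent and identically distributed. The designer chooses their distribution, which may depend on $N$. The entries of a list need not be uniform or independent of one another. A stored ball is never moved to another bin. Overwriting a stored ball leaves the set of occupied bins unchanged, so we count it as discarding the new ball. We consider three classes of strategies, each contained in the next.

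\head{Banked strategies:} The bins are divided into at most $p$ disjoint banks, and some bins may be left unused. The $k$-th entry of a list is uniform in the $k$-th bank, independently of the other entries. A ball takes the first empty bin on its list, and is discarded if there is none. This is the {\em skewed-associative} cache~\cite{Seznec}, with banks of any sizes.

\head{Greedy strategies:} A ball again takes the first empty bin on its list, but the distribution of the lists is arbitrary. Direct mapping, hash-rehash and set-associative caches belong to this class. It is Yao's class of open-addressing schemes~\cite{Yao}, cut off after $p$ probes.

\head{Online strategies:} The distribution of the lists is arbitrary. A ball may be put in any empty bin on its list, or discarded. The decision may depend on the whole past and on random coins.
\medskip

The {\em performance factor} $\alpha$ is the expected fraction of occupied bins after $N$ balls, in the limit $N\to\infty$. We call $\delta=1-\alpha$ the {\em loss}. To define the optimal performance factor of a class, we take the supremum of the expected occupied fraction over the class for each $N$, and then the upper limit as $N\to\infty$ with $p$ fixed. We denote the result by $\alpha^{\rm G}_p=1-\delta^{\rm G}_p$ for greedy strategies and by $\alpha^{\rm O}_p=1-\delta^{\rm O}_p$ for online strategies.

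Majumdar and Radhakrishnan~\cite{MR} computed $\alpha$ for several particular greedy strategies. For $p=2$ they found $0.72932\ldots$ for the set-associative cache, $0.76159\ldots$ for hash-rehash and $0.77167\ldots$ for two equal banks. With two unequal banks, an idea they attribute to Ranade, they reached $0.775862\ldots$. Their strategies for large $p$ have losses of order $1/p$. They did not bound what other strategies can achieve.

Much smaller losses are known from work on hash tables. Banks of decreasing size appear in the multilevel hashing of Broder and Karlin~\cite{BK}. The filter hashing of Fotakis, Pagh, Sanders and Spirakis~\cite{FPSS} fills a fraction $1-\delta$ of a table with $O(\log^2\delta^{-1})$ banks, and Ref.~\cite{Petkus} is a recent design of the same kind. Kanizo, Hay and Keslassy~\cite{KHK} optimized such tables for a different cost, the total number of memory accesses. Farach-Colton, Krapivin and Kuszmaul~\cite{FKK} studied tables that store $(1-\delta)N$ keys without moving or discarding any. They showed that the optimal worst-case expected number of probes is $\Theta(\log^2\delta^{-1})$ for greedy schemes, and that every scheme is likely to need $\Omega(\log^2\delta^{-1})$ probes for some key. These results point to a loss of the form $\exp[-\Theta(\sqrt p)]$, but they do not determine the constant in the exponent.

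We determine the optimal loss up to a factor $1+o(1)$ for greedy strategies, and up to a constant factor for online strategies. We also solve the greedy case $p=2$ exactly. All logarithms are natural.

\head{Theorem 1.} {\em As $p\to\infty$,
\begin{equation}
\delta^{\rm G}_p=(1+o(1))\,\sqrt{2p}\;e^{-\sqrt{2p}-1/2}.
\label{main}
\end{equation}
There are banked strategies whose loss has the same asymptotic value.}

\head{Theorem 2.} {\em As $p\to\infty$,
\begin{equation}
(1-o(1))\,\sqrt{2p}\;e^{-\sqrt{2p}-1}\le\delta^{\rm O}_p\le\delta^{\rm G}_p .
\label{online}
\end{equation}}

\head{Theorem 3.} {\em The optimal greedy performance factor for $p=2$ equals that of the best strategy with two banks. Thus $\alpha^{\rm G}_2=0.77586\ldots$.}
\medskip

Inverting Eq.~(\ref{main}), the least $p$ for which a greedy strategy can have loss at most $\delta$ is
\[
p=\tfrac12\left[\log\delta^{-1}+\log\log\delta^{-1}-\tfrac12+o(1)\right]^2\qquad(\delta\to0).
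\]

We begin with the banked strategies of Theorem 1, which need only an elementary calculation. The function
\[
f(x)=x-1+e^{-x}
\]
is used throughout. It is an increasing convex bijection of $(0,\infty)$ onto itself.

Take $m$ banks of sizes $\lfloor\gamma_kN\rfloor$, with $\sum_k\gamma_k\le1$. The balls that reach bank $k$ choose independent uniform bins in it. If there are $b_kN+o(N)$ such balls, then by the bounded differences inequality~\cite{McD} they occupy $\gamma_k(1-e^{-b_k/\gamma_k})N+o(N)$ bins with probability tending to $1$. Hence the fraction of the balls that reach bank $k$ converges in probability to $b_k$, where
\begin{equation}
b_1=1,\qquad b_{k+1}=\gamma_kf(b_k/\gamma_k).
\label{banks}
\end{equation}
The number of empty bins at the end equals the number of discarded balls, so the loss is $b_{m+1}$.

Let $p$ be large, put $L=\sqrt{2p}+\frac12$, and define
\[
x_1=L,\qquad x_{k+1}=x_k-\Delta(x_k),\qquad
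\Delta(x)=-\log\frac{f(x)}x=\frac1x+\frac1{2x^2}+O(x^{-3}).
\]
For $x\ge\log L$ we have $1/x\le\Delta(x)\le2/x$. Let $x_{m+1}$ be the last term before the sequence drops below $\log L$. Then $\log L\le x_{m+1}\le\log L+2/\log L$. We choose
\[
\gamma_k=e^{x_k-L}/x_k\qquad(1\le k\le m).
\]
By induction, Eq.~(\ref{banks}) gives $b_k=e^{x_k-L}$. Therefore
\[
Le^{-L}\le b_{m+1}\le(1+o(1))Le^{-L},
\]
which agrees with Eq.~(\ref{main}).

We must check that the banks fit in the cache and that $m\le p$. We have $\gamma_k=b_k-b_{k+1}+e^{-L}/x_k$ and $\sum_{k\le m}1/x_k\le\sum_{k\le m}\Delta(x_k)\le L$. Hence
\[
\sum_{k\le m}\gamma_k\le1-b_{m+1}+Le^{-L}\le1 .
\]
Next let $h(x)=\frac12(x-\frac12)^2$, so that $h(L)=p$. The expansion of $\Delta$ gives $h(x_k)-h(x_{k+1})=1+O(x_k^{-2})$. Also $\sum_{k\le m}x_k^{-2}\le\sum_{k\le m}\Delta(x_k)/x_k\le\int_1^Ldx/x=\log L$. Summing over $k$, we obtain
\[
m\le p-h(\log L)+O(\log L)\le p
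\]
for large $p$. This proves the upper bound in Theorem 1.

For the lower bounds on the loss we pass to continuous time. Fix $N$, a strategy and a number $\lambda>0$, which sets the unit of time. Let the balls arrive as a Poisson process of rate $N/\lambda$ on $[0,\lambda]$. If more than $N$ balls arrive, a greedy strategy continues to act greedily, and any other strategy discards the extra balls. The number of balls differs from $N$ by at most $\sqrt N$ in expectation. The expected fraction of empty bins therefore changes by at most $N^{-1/2}$, and it is enough to bound it in the Poisson model.

Let $q_j(t)$ be the probability that bin $j$ is empty at time $t$, with $q_j(t)=1$ for $t\le0$. Put
\[
y_j=1-q_j,\qquad X_j=-\log q_j,\qquad w_j=\frac N\lambda\Pr[\,j\text{ is on the list of a given ball}\,].
\]
These quantities are deterministic. We write $\av{\cdot}$ for the average over the $N$ bins. The loss in the Poisson model is $\tilde\delta=\av{q_j(\lambda)}$.

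The derivative $y_j'(t)$ is $N/\lambda$ times the probability that a ball arriving at time $t$ is put in bin $j$. The list of this ball is independent of the current state, so $0\le y_j'\le w_jq_j$. A ball fills at most one bin, so $\langle y_j'\rangle\le1/\lambda$. Thus every online strategy satisfies
\begin{equation}
\av{w_j}\le p/\lambda,\qquad 0\le X_j'\le w_j,\qquad \av{q_j(\lambda-s)}\ge\min(s/\lambda,1)\quad(s\ge0).
\label{basic}
\end{equation}
Greedy strategies have one more property.

\head{Lemma 1.} {\em For a greedy strategy, any time $t$ and any set $J$ of bins,
\[
\Pr[\text{all bins of $J$ are occupied at time $t$}]\ge\prod_{j\in J}y_j(t).
\]}

\noindent{\em Proof.} Give the same ball to two caches whose occupied sets are $O\subseteq O'$. If it takes bin $j$ in the first cache, then all earlier entries of its list lie in $O$, and hence in $O'$. So either $j\in O'$, or the ball takes $j$ in the second cache as well. The inclusion is therefore preserved. It follows that adding arrivals can only enlarge the occupied set, so ``$j$ is occupied at time $t$'' is an increasing event of the Poisson process of arrival times and lists. The Harris inequality~\cite{Harris} states that $\Pr[B\cap B']\ge\Pr[B]\Pr[B']$ for increasing events $B,B'$ of a Poisson process. Applying it repeatedly proves the lemma.\done

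This monotonicity and the Harris inequality are also used by Hu {\em et al.}~\cite{Hu} in their analysis of quadratic probing.

We can now settle the case $p=2$.

\head{Proof of Theorem 3.} Let $F(b_1,\gamma_1,\gamma_2)=b_1-b_3$ be given by the recursion (\ref{banks}), with $b_1$ treated as a variable. Let $\alpha^*$ be its supremum subject to $b_1=1$ and $\gamma_1+\gamma_2=1$. This is the number $0.77586\ldots$ of Ref.~\cite{MR}, and clearly $\alpha_2^{\rm G}\ge\alpha^*$. The supremum is attained with $\gamma_1,\gamma_2>0$, because $F$ tends to $1-1/e$ at both ends of the segment and is larger at its midpoint.

At a maximizer put $x_k=b_k/\gamma_k$ and $\kappa_k=e^{-x_k}$. The derivatives $\partial F/\partial\gamma_1$ and $\partial F/\partial\gamma_2$ have a common value $\mu$ there:
\[
\mu=(1-\kappa_2)(1-\kappa_1-\kappa_1x_1)=1-\kappa_2-\kappa_2x_2 .
\]
Also $\partial F/\partial b_1=\kappa_1(1-\kappa_2)+\kappa_2$. Since $F$ is homogeneous of degree one, Euler's identity gives
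\begin{equation}
\alpha^*=\mu+\kappa_1(1-\kappa_2)+\kappa_2 .
\label{euler}
\end{equation}
The concave function $r\mapsto1-e^{-r}-\kappa_kr$ is largest at $r=x_k$. Hence both $(1-\kappa_2)(1-e^{-r}-\kappa_1r)$ and $1-e^{-r}-\kappa_2r$ are at most $\mu$. Combining them with weights $\phi$ and $1-\phi$, we get for all $r\ge0$ and $\phi\in[0,1]$
\begin{equation}
1-e^{-r}\le\mu+\kappa_1(1-\kappa_2)\,\phi r+\kappa_2\left[(1-\phi)r+\phi(1-e^{-r})\right].
\label{twoway}
\end{equation}

Now take any greedy strategy with $p=2$, and set $\lambda=1$. Let $\pi_{ij}$ be $N$ times the probability of the list $(i,j)$, where a list with one entry is written $(i,i)$. The rates at which bin $j$ is tried first and second are
\[
\rho_j=\sum_i\pi_{ji},\qquad\sigma_j(t)=\sum_i\pi_{ij}\,y_i(t).
\]
By Lemma 1, the probability that $i$ is occupied and $j$ is empty is at most $y_iq_j$. (For $i=j$ it is zero.) Thus $X_j'\le\rho_j+\sigma_j$. Put $r_j=\rho_j+\int_0^1\sigma_j\,dt$ and $\phi_j=\rho_j/r_j$, with $\phi_j=0$ if $r_j=0$. Since $\sigma_j$ is nondecreasing, $X_j(t)\le r_jt$ for $0\le t\le1$, that is, $y_j(t)\le1-e^{-r_jt}$.

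We have $\av{\phi_jr_j}=\av{\rho_j}=1$ and $\av{\sigma_j(t)}=\av{\rho_jy_j(t)}$. Consequently
\[
\av{(1-\phi_j)r_j}=\av{\rho_j\int_0^1y_j\,dt}\le1-\av{\phi_j(1-e^{-r_j})}.
\]
Apply Eq.~(\ref{twoway}) to $(r_j,\phi_j)$ and average over $j$. By Eq.~(\ref{euler}), the result is $\av{y_j(1)}\le\av{1-e^{-r_j}}\le\alpha^*$.\done

We turn to large $p$, and first treat online strategies. Many bins are still empty shortly before the end. Each of them is likely to stay empty unless it appears on many lists. This coupon-collector obstruction also underlies the lower bounds of Ref.~\cite{FKK}. To make it precise, we charge bin $j$ the cost $w_j+q_j(\lambda)$ and compare this cost with a weighted measure of how long the bin stays empty.

Fix a real number $c$. For a large constant $A$ define
\[
G(s)=\frac{\log(s+A)+c}{s+A},\qquad |G'(s)|=\frac{\log(s+A)+c-1}{(s+A)^2}\qquad(s\ge0).
\]
Here $s=\lambda-t$ is the time remaining. We take $\log A+c>1$, so that $G$ decreases to $0$. Put
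\[
\Phi_j=\int_0^\infty|G'(s)|\,q_j(\lambda-s)\,ds .
\]
From now on $\lambda=e^L$, where $L\ge1$ is a free parameter. By Eq.~(\ref{basic}) and an integration by parts,
\begin{equation}
\lambda\av{\Phi_j}\ge\int_0^\lambda G(s)\,ds\ge\tfrac12L^2+cL-C,
\label{Phi}
\end{equation}
where $C$ depends only on $c$ and $A$.

Consider a single bin and drop the index $j$. Let $x=X(\lambda)$, so that the cost of the bin is $w+e^{-x}$. By Eq.~(\ref{basic}), $X(\lambda-s)\ge x-ws$ for all $s\ge0$. Hence
\[
\Phi\le\Phi^*:=\int_0^\infty|G'(s)|\min(1,e^{ws-x})\,ds .
\]
Call the bin {\em cheap} if $w+e^{-x}<\Phi^*$. In Lemma 2 and in the proof of Lemma 5, the symbols $o(1)$ and $O(1)$ refer to $A\to\infty$. They are uniform in the bin, the strategy, $N$, $p$ and $\lambda$.

\head{Lemma 2.} {\em Fix $c$ and let $A$ be large. A cheap bin has $w>0$ and $1/x=o(1)$. With $U=x/w+A$, it satisfies
\begin{equation}
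U(w+e^{-x}-\Phi^*)\ge-c-o(1),\qquad \log U=x+O(1),\qquad Uw=x+O(1).
\label{cheap}
\end{equation}
In particular, if $c<0$ and $A$ is large enough, no bin is cheap.}

\medskip\noindent{\em Proof.} A cheap bin has $e^{-x}<\Phi^*\le G(0)=o(1)$. So $x$ is large, and $w\ge x/\lambda>0$. Let $u=x/w$, and let $\xi$ be an exponential random variable with mean $1$. The variable $Z=\max\{0,u(1-\xi/x)\}$ has distribution function $\min(1,e^{ws-x})$ on $s\ge0$. Thus $\Phi^*=\E\,G(Z)$.

If $\xi\le x-1$, then $U(1-\xi/x)\le Z+A\le U$, and so
\[
G(Z)\le\frac{\log U+c}{U(1-\xi/x)} .
\]
The factor $(1-\xi/x)^{-1}$ is at most $1+\xi/x+2\xi^2/x^2$ for $\xi\le x/2$, and at most $x$ for $x/2<\xi\le x-1$. Its expectation over the event $\xi\le x-1$ is therefore at most
\[
1+\frac1x+\frac4{x^2}+xe^{-x/2}\le1+\eta,\qquad\eta:=\frac1x+\frac5{x^2}.
\]
The event $\xi>x-1$ contributes at most $\theta e^{-x}$ to $\E\,G(Z)$, where $\theta=eG(0)=o(1)$. Hence
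\[
U\Phi^*\le(1+\eta)(\log U+c)+\theta Ue^{-x}.
\]
Put $\zeta=x-\log U$. Using $Uw=x+Aw$ and $x\eta=1+o(1)$, we find
\[
0>U(w+e^{-x}-\Phi^*)\ge Aw+\left[(1+\eta)\zeta+(1-\theta)e^{-\zeta}\right]-1-c-o(1).
\]
The minimum of the bracket over $\zeta$ is $(1+\eta)\bigl(1+\log\frac{1-\theta}{1+\eta}\bigr)=1+o(1)$. This gives the first claim in Eq.~(\ref{cheap}). It also gives $Aw=O(1)$, which is the third. Finally, the bracket is at most $1+c+o(1)$, and it tends to infinity with $|\zeta|$ uniformly for $\eta,\theta\in[0,\frac12]$. So $\zeta=O(1)$, which is the second claim.\done

\head{Proof of Theorem 2.} The upper bound is immediate. For the lower bound take $c=-\epsilon$ with $\epsilon>0$, and fix $A$ so large that no bin is cheap. Then $w_j+q_j(\lambda)\ge\Phi_j$ for all $j$. Averaging, and using Eqs.~(\ref{basic}) and (\ref{Phi}), we obtain
\begin{equation}
p+e^L\tilde\delta\ge\tfrac12L^2+\beta L-C\qquad\text{for all }L\ge1,
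\label{lagr}
\end{equation}
with $\beta=-\epsilon$. Note that $\tilde\delta$ does not depend on the unit of time. For any fixed $\beta$ and $C$, the choice $L=\sqrt{2p}+1-\beta$ turns Eq.~(\ref{lagr}) into
\begin{equation}
\tilde\delta\ge\left(\sqrt{2p}+\tfrac12-\tfrac12\beta^2-C\right)e^{-\sqrt{2p}-1+\beta}.
\label{convert}
\end{equation}
This holds for every strategy and every $N$. Letting $N\to\infty$, then $p\to\infty$, and then $\epsilon\to0$ proves Eq.~(\ref{online}).\done

To finish the proof of Theorem 1 we must establish Eq.~(\ref{lagr}) for greedy strategies with $\beta$ close to $\frac12$. The bound $\Phi\le\Phi^*$ is an equality for a bin that refuses all balls up to a certain time, and then takes the first ball that lists it. It ignores the competition between empty bins on the same list. We measure this competition with a solution of Abel's functional equation~\cite{Kuczma} for $f$. By Eq.~(\ref{banks}), $f$ describes the passage through one bank of unit size, so such a solution counts banks.

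\head{Lemma 3.} {\em Let $g=f^{-1}$. There is a nondecreasing concave function $a$ on $(0,\infty)$ such that
\[
a(g(x))=a(x)+1,\qquad a(x)\le x,\qquad\int_0^\infty a(x)e^{-x}\,dx=\tfrac12 ,
\]
where the integral converges absolutely.}

\medskip\noindent{\em Proof.} The function $g$ is increasing and concave, and so are its iterates $g^n$. It satisfies $g(x)=x+1-e^{-g(x)}$, which gives $g^n(x)\ge x+n(1-e^{-x})$. We may therefore define
\[
a(x)=\lim_{n\to\infty}\left[g^n(x)-n\right]=x-\sum_{n\ge1}e^{-g^n(x)}.
\]
This function is nondecreasing and concave, and has the first two properties. Moreover $x-a(x)\to0$ as $x\to\infty$.

For $x\le\frac12$ we have $f(2x)\le2x^2\le x$, so $g(x)\ge2x$ and $a(x)\ge a(2x)-1$. Thus $|a(x)|=O(\log x^{-1})$ near $0$, and the integral converges absolutely. Write $e^{-x}=1-f'(x)$, and substitute $z=f(x)$ in the second term. This gives
\[
\int_0^Ba(x)e^{-x}\,dx=\int_0^Ba(x)\,dx-\int_0^{f(B)}[a(z)+1]\,dz=\int_{f(B)}^Ba(z)\,dz-f(B).
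\]
Since $f(B)=B-1+e^{-B}$, the right side is $(B-\frac12)-(B-1)+o(1)$ as $B\to\infty$.\done

Fix $\epsilon\in(0,\frac14)$ and set
\[
M=-a(\epsilon),\qquad v(X)=a(X)+e^X-1 .
\]
Note that $M+\epsilon\ge0$. We regard $v(X_j(t))$ as a reward for filling bin $j$ at time $t$. Under a greedy strategy the reward is well defined whenever $t>0$ and $w_j>0$. Indeed, $p$ copies of a list containing $j$ may arrive before time $t$, so $X_j(t)>0$. The next lemma is the main step. It bounds the reward that one ball can collect by the expected number of occupied bins on its list.

\head{Lemma 4.} {\em Consider a greedy strategy at a time $t\in(0,\lambda]$, and let $J$ be a set of bins with $w_j>0$. Let $V$ be the maximum of $-M$ and of the rewards $v(X_j)$ of the empty bins $j\in J$. Then
\[
\E\,V\le\epsilon+\sum_{j\in J}y_j .
\]}

\noindent{\em Proof.} For $r\ge-M$, the event $V\le r$ says that all bins of $J$ with reward above $r$ are occupied. By Lemma 1, its probability is at least what it would be for independent bins with the same marginals. It therefore suffices to treat independent bins.

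Delete the bins with reward below $-M$, and number the rest $1,\dots,m$ in order of decreasing reward. Let $V_k$ be the expectation of $V$ when only the bins $k,\dots,m$ are present. Then $V_{m+1}=a(\epsilon)$. Since $q_k(e^{X_k}-1)=y_k$,
\[
V_k=q_kv(X_k)+y_kV_{k+1}=q_ka(X_k)+y_k(1+V_{k+1}).
\]
Put $T_k=\epsilon+\sum_{i\ge k}y_i$. We show by downward induction that $V_k\le a(T_k)$. This holds for $k=m+1$. Assume it for $k+1$, and let $Y=g(T_{k+1})$. Then $1+V_{k+1}\le a(Y)$, and the concavity of $a$ gives
\[
V_k\le a(q_kX_k+y_kY).
\]
Now $f(X_k)=X_k-y_k$ and $f'(X_k)=y_k$. By the convexity of $f$,
\[
T_k=y_k+f(Y)\ge y_k+f(X_k)+y_k(Y-X_k)=q_kX_k+y_kY .
\]
As $a$ is nondecreasing, $V_k\le a(T_k)$. In particular $V_1\le a(T_1)\le T_1$.\done

We now sum this inequality over the balls. Let $J(t)$ be any deterministic set of bins with $w_j>0$. Pay a ball arriving at time $t$ the amount $v(X_j)+M$ if it fills a bin $j\in J(t)$, and nothing otherwise. If its list is $S$, the payment is at most $V+M$, where $V$ is defined as in Lemma 4 for the set $S\cap J(t)$. Its expected payment is thus at most $M+\epsilon+\sum_{j\in S\cap J(t)}y_j$. Averaging over $S$ and multiplying by the arrival rate $N/\lambda$, we get
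\begin{equation}
\sum_{j\in J(t)}\left[(v(X_j)+M)\,y_j'-w_jy_j\right]\le\frac N\lambda\,(M+\epsilon).
\label{perball}
\end{equation}

We shall assign to each bin an interval of times $W_j\subseteq(0,\lambda]$, its {\em window}. The window may be empty, and is empty if $w_j=0$. Define
\[
\Psi_j=\int_{W_j}\frac{(v(X_j)+M)\,y_j'-w_jy_j}{\lambda-t+A}\,dt .
\]
Apply Eq.~(\ref{perball}) with $J(t)=\{j:t\in W_j\}$, divide by $\lambda-t+A$ and integrate. For $A\ge2$ and $L\ge1$ this gives
\begin{equation}
\lambda\av{\Psi_j}\le(M+\epsilon)\log(1+\lambda/A)\le(M+\epsilon)L .
\label{Psi}
\end{equation}

\head{Lemma 5.} {\em Let $c=M+\frac12-\epsilon$. There is a constant $A$, depending only on $\epsilon$, such that for every greedy strategy the windows can be chosen to satisfy
\begin{equation}
w_j+q_j(\lambda)+\Psi_j\ge\Phi_j\qquad\text{for every bin }j .
\label{perbin}
\end{equation}}

\noindent{\em Proof.} We first choose a constant $K>c+1$, depending only on $\epsilon$. We require that
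\begin{equation}
1-e^{-K}-X_-+\int_{X_-}^{X_+}\left[a(z)+M-1\right]e^{-z}\,dz\ge c+\frac\epsilon2
\label{K}
\end{equation}
whenever $0\le1-e^{-X_-}\le(c+1)/K$ and $X_+\ge K$. By Lemma 3, the left side converges to $M+\frac12=c+\epsilon$ as $K\to\infty$, uniformly over such $X_\pm$. So a suitable $K$ exists. We keep $\epsilon$ and $K$ fixed while $A\to\infty$.

A bin that is not cheap satisfies Eq.~(\ref{perbin}) with the empty window. Consider a cheap bin, and use the local time $\tau=x-ws$, where $s=\lambda-t$. We regard $X$ and $y$ as functions of $\tau\in(-\infty,x]$, and denote $d/d\tau$ by a dot. By Eq.~(\ref{basic}),
\[
0\le\dot X\le1,\qquad X(\tau)\ge\tau^+:=\max(\tau,0).
\]
By Lemma 2 we may assume $x>K$. Since $s+A=U(1-\tau/(Uw))$, Eq.~(\ref{cheap}) shows that, uniformly for $|\tau|\le K$,
\begin{equation}
\frac1{s+A}=\frac{1+o(1)}U,\qquad\frac{|G'(s)|}w=\frac{1+o(1)}U .
\label{flat}
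\end{equation}
The integrand of $\Phi^*-\Phi$ is nonnegative. Keeping only the range $|\tau|\le K$, we obtain
\begin{equation}
U(\Phi^*-\Phi)\ge\int_{-K}^K\left(e^{-\tau^+}-e^{-X}\right)d\tau-o(1).
\label{slack}
\end{equation}

Suppose first that $y(-K)>(c+1)/K$. We again take the empty window. The integral in Eq.~(\ref{slack}) is at least $\int_{-K}^0y\,d\tau\ge c+1$. Together with Eq.~(\ref{cheap}), this gives $U(w+e^{-x}-\Phi)\ge1-o(1)$. So Eq.~(\ref{perbin}) holds for large $A$.

Suppose instead that $y(-K)\le(c+1)/K$. Let the window consist of the times $t\in(0,\lambda]$ with $|\tau|\le K$. Changing variables,
\[
\Psi=\int_{-K}^K\frac{I(\tau)}{s+A}\,d\tau,\qquad
I=(v(X)+M)\,\dot y-y=\dot X-y+\left[a(X)+M-1\right]e^{-X}\dot X,
\]
where we set $I=0$ at times $t\le0$, when $X=y=0$. We have
\[
\int_{-K}^K|I|\,d\tau\le4K+\int_0^\infty|a(z)+M-1|\,e^{-z}\,dz,
\]
a bound that does not depend on $A$. Hence Eq.~(\ref{flat}) gives $U\Psi=\int_{-K}^KI\,d\tau+o(1)$. Add this to Eq.~(\ref{slack}) and use $e^{-X}+y=1$. With $X_\pm=X(\pm K)$, the result is
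\[
U(\Phi^*-\Phi+\Psi)\ge\int_{-K}^K\bigl(e^{-\tau^+}-1\bigr)d\tau+X_+-X_-+\int_{X_-}^{X_+}\left[a(z)+M-1\right]e^{-z}\,dz-o(1).
\]
The first integral equals $1-e^{-K}-K$, and $X_+\ge K$. By Eq.~(\ref{K}), the right side is therefore at least $c+\epsilon/2-o(1)$. Adding the first inequality of Eq.~(\ref{cheap}), we find
\[
U(w+e^{-x}+\Psi-\Phi)\ge\epsilon/2-o(1),
\]
which is positive for large $A$.\done

\head{Proof of Theorem 1.} The upper bound was proved above. For the lower bound, fix $c$ and $A$ as in Lemma 5 and average Eq.~(\ref{perbin}) over the bins. By Eqs.~(\ref{basic}), (\ref{Phi}) and (\ref{Psi}), every greedy strategy satisfies Eq.~(\ref{lagr}) with
\[
\beta=c-(M+\epsilon)=\tfrac12-2\epsilon,
\]
and with $C$ depending only on $\epsilon$. Hence Eq.~(\ref{convert}) holds with this $\beta$. Letting $N\to\infty$, then $p\to\infty$, and then $\epsilon\to0$ gives $\delta^{\rm G}_p\ge(1-o(1))\sqrt{2p}\,e^{-\sqrt{2p}-1/2}$.\done

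To summarize, we have bounded the cache utilization of all greedy strategies under random accesses. A skewed-associative cache with suitable unequal banks is exactly optimal among them for $p=2$, and its loss is optimal up to a factor $1+o(1)$ as $p\to\infty$. In the same limit, no online placement rule improves on this loss by more than a factor $\sqrt e+o(1)$.

Two questions remain open. We do not know whether banked strategies are exactly optimal among greedy strategies for each $p\ge3$. We also do not know whether online strategies can gain any part of the factor $\sqrt e$, since Lemma 1 need not hold for them. Finally, the assumption that stored pages stay in place is essential. If pages may be moved between their allowed locations, then $O(\log\delta^{-1})$ locations per page are enough for a loss $\delta$~\cite{FPSS}.

\begin{thebibliography}{99}
\bibitem{MR} S. N. Majumdar and J. Radhakrishnan, {\em Analytical studies of strategies for utilization of cache memory in computers}, arXiv preprint (January 2000).
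\bibitem{Seznec} A. Seznec, {\em A case for two-way skewed-associative caches}, in Proc. 20th International Symposium on Computer Architecture (1993).
\bibitem{Yao} A. C. Yao, {\em Uniform hashing is optimal}, J. ACM {\bf 32}, 687 (1985).
\bibitem{BK} A. Z. Broder and A. R. Karlin, {\em Multilevel adaptive hashing}, in Proc. 1st ACM-SIAM Symposium on Discrete Algorithms (1990).
\bibitem{FPSS} D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, {\em Space efficient hash tables with worst case constant access time}, Theory Comput. Syst. {\bf 38}, 229 (2005).
\bibitem{Petkus} M. Petkus, {\em MultiTable: a faster hash table at any physical load factor up to and including one}, arXiv:2609.39233.
\bibitem{KHK} Y. Kanizo, D. Hay and I. Keslassy, {\em Optimal fast hashing}, in Proc. IEEE INFOCOM (2009).
\bibitem{FKK} M. Farach-Colton, A. Krapivin and W. Kuszmaul, {\em Optimal bounds for open addressing without reordering}, arXiv:2501.02305.
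\bibitem{McD} C. McDiarmid, {\em On the method of bounded differences}, in Surveys in Combinatorics (Cambridge University Press, 1989).
\bibitem{Harris} T. E. Harris, Proc. Cambridge Philos. Soc. {\bf 56}, 13 (1960). For Poisson processes, see G. Last and M. Penrose, {\em Lectures on the Poisson Process} (Cambridge University Press, 2017), Chapter 20.
\bibitem{Hu} Y. Hu, W. Kuszmaul, J. Liang, S. Walzer, H. Yu and R. Zhou, {\em Quadratic probing insertions are $\epsilon^{-(1+o(1))}$ time}, arXiv:2608.28512.
\bibitem{Kuczma} M. Kuczma, {\em Functional Equations in a Single Variable} (PWN, Warsaw, 1968).
\end{thebibliography}

\end{document}
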